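# Fisher Information Determines the Complexity of Stochastic Non-Convex Optimization with Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual guarantees for Stochastic Gradient Descent (SGD) depend on the variance of the gradient noise. Classical asymptotic theory suggests that, with the right nonlinear transformation of the gradients, the inverse Fisher information should take its place. However, that transformation depends on the unknown noise law. In this paper, we determine the high-dimensional complexity of smooth non-convex optimization under additive noise with i.i.d. centered coordinates of finite variance and Fisher information $I$. Finding an $\varepsilon$-stationary point takes $\Theta(L\Delta d/(I\varepsilon^4))$ stochastic gradients for small $\varepsilon$, with absolute constants. The upper bound is attained by an algorithm that learns its nonlinearity and stepsizes online, without knowing the noise law or assuming that it is symmetric. The lower bound holds separately for each noise law, Gaussian noise included, against all randomized algorithms that know the law.

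## 1 Introduction

Many stochastic optimization methods transform the gradient before using it. Given a noisy gradient $g_t=\nabla f(x_t)+\xi_t$ of a function on $\mathbb R^d$, they update
$$x_{t+1}=x_t-\eta\,\psi(g_t),$$
where $\psi$ acts on each coordinate. The identity gives SGD, while other choices give clipped and sign-based methods. Suppose that $f$ is $L$-smooth, its initial suboptimality is $\Delta$, and each noise coordinate has variance $\sigma^2$. Then, for small $\varepsilon$, SGD reaches $\mathbb E\|\nabla f\|\le\varepsilon$ with $O(L\Delta d\sigma^2/\varepsilon^4)$ gradients (Ghadimi & Lan, 2013).

The variance can greatly overstate the difficulty of the problem. If the noise has a known density $p$, the asymptotically best nonlinearity is the score $-p'/p$, which replaces $\sigma^2$ by $1/I\le\sigma^2$ (Polyak & Tsypkin, 1980). For example, take $p(a)\propto e^{-a^2/2}(2+\cos\omega a)$. Its variance is of order one, while $1/I$ is of order $\omega^{-2}$ for large $\omega$.

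This leaves two questions. Can the same gain be obtained in finite time, on non-convex functions, when the noise law is unknown? And can any algorithm gain more? To our knowledge, the second question has been open even for isotropic Gaussian noise. The $\varepsilon^{-4}$ lower bound of Arjevani et al. (2023) uses noise tailored to the objective and to the query point.

In this paper, we answer both questions. We show that *the inverse Fisher information is the effective variance of the problem, and it can be attained without knowing the noise law*. Our algorithm takes only $L$ and the query budget as inputs. It has a finite-sample guarantee in terms of a regularized Fisher information, which gives complexity $O(L\Delta d/(I\varepsilon^4))$ for small $\varepsilon$ in every dimension. Our lower bound matches this once $d$ exceeds roughly $(L\Delta/\varepsilon^2)^2$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 expresses the choice of the nonlinearity through convex losses, and Section 5 derives the algorithm and its rate. Section 6 proves the lower bound, and Section 7 lists the remaining questions.

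## 2 Related Work

Fabian (1973) obtained asymptotic efficiency in one-dimensional stochastic approximation by estimating the score. Jakovetić et al. (2023) analyze a broad family of fixed nonlinearities under symmetric heavy-tailed noise, and note that the best one can be identified if the density is known. Puchkin et al. (2024) and Armacki et al. (2025) obtain finite-time rates under structured heavy-tailed noise using medians or fixed nonlinearities. These rates do not adapt to the Fisher information.

In statistics, Stone (1975) showed that the center of an unknown symmetric density can be estimated at the Fisher rate, and Gupta et al. (2023) gave a finite-sample version. Like them, we correct a pilot estimate with an estimated score, which is Le Cam's one-step construction. Under symmetry, one could run their estimators afresh on each minibatch, with a batch size tuned to $I$ and $\Delta$. This fails if the noise is only known to have mean zero, because the sample mean is then asymptotically efficient. We avoid this obstacle by sharing what is learned across iterations.

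The surrogate loss that we use, built from smoothness and an independent second gradient, is due to Zhuang et al. (2019). They learn scalar and per-coordinate stepsizes with it and obtain variance-dependent rates. We minimize it with the forecaster of Vovk (2001) and Azoury & Warmuth (2001).

For lower bounds, Carmon et al. (2020) proved $\Omega(L\Delta/\varepsilon^2)$ without noise, using a chain of hidden random directions. Arjevani et al. (2023) slow progress along the chain by concentrating the noise on the next direction. Drori & Shamir (2020) prove $\varepsilon^{-4}$ bounds for SGD-type methods only. From the first two works we take the hidden directions, the retraction of large queries, and the progress argument. The new ingredient is a function that reveals each direction only after the preceding ones have been located accurately.

## 3 Definitions and Assumptions

Norms of vectors are Euclidean and norms of matrices are operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. An algorithm makes adaptive, possibly randomized queries to a gradient oracle and outputs a point $\hat x$. We use the following assumptions.

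**H1:** The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**H2:** A query at $x$ returns $\nabla f(x)+\xi$, where $\xi$ is a fresh independent draw from a fixed law with marginals $P_1,\dots,P_d$.

**H3:** Each $P_i$ has mean zero and variance at most $\sigma^2$, where $\sigma>0$.

**H4:** The coordinates of $\xi$ are independent with a common law $P$, and $I=I(P)<\infty$.

The upper bound uses H1–H3, so it allows dependent coordinates. The lower bound uses H1, H2 and H4.

The Fisher information of a law $P$ on $\mathbb R$ is
$$I(P)=\sup\left\{\frac{(\mathbb E_P\psi')^2}{\mathbb E_P\psi^2}:\ \psi\in C_c^1(\mathbb R),\ \mathbb E_P\psi^2>0\right\}.$$
When it is finite, $P$ has an absolutely continuous density $p$ and $I(P)=\int p'^2/p$ (Huber, 1981, Chapter 4).

Write $\mathsf H(Q,Q')=1-\int\sqrt{dQ\,dQ'}$ for the squared Hellinger distance. It is subadditive over products, and $\mathrm{TV}\le\sqrt{2\mathsf H}$. Since $\|(\sqrt p)'\|_{L^2}^2=I/4$, H4 implies
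$$\mathsf H\big(\mathrm{Law}(\xi+v),\mathrm{Law}(\xi+v')\big)\le I\|v-v'\|^2/8. \tag{1}$$

Our nonlinearities belong to the Sobolev space $\mathcal H$ with norm
$$\|\psi\|_{\mathcal H}^2=\int\big(\psi^2+3\psi'^2+3\psi''^2+\psi'''^2\big).$$
The inequality $\|u\|_\infty^2\le\|u\|_{L^2}\|u'\|_{L^2}$ shows that $|\psi|,|\psi'|,|\psi''|\le\|\psi\|_{\mathcal H}$ everywhere. Hence $\psi(a)=\langle\psi,\Phi(a)\rangle$ for a 1-Lipschitz map $\Phi:\mathbb R\to\mathcal H$ with $\|\Phi(a)\|_{\mathcal H}\le1$. Its kernel is $\langle\Phi(a),\Phi(a+u)\rangle=(3+3|u|+u^2)e^{-|u|}/16$.

For $m\ge1$, define the *regularized Fisher information* by
$$\frac1{I_m(P)}=\inf\left\{\mathrm{Var}_P\,\psi+\frac{\|\psi\|_{\mathcal H}^2}{m}:\ \psi\in\mathcal H,\ \mathbb E_P\psi'=1\right\}.$$
It is positive and nondecreasing in $m$. Functions in $C_c^1$ can be approximated in $C^1$ norm by functions in $C_c^\infty\subset\mathcal H$, so
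$$\lim_{m\to\infty}I_m(P)\ge I(P). \tag{2}$$

## 4 Surrogate Losses for Nonlinearities

Fix a number of iterations $K\ge2$. Let $J$ be the smallest odd integer with $J\ge\max\{5,\log_2K\}$, and let the batch size $B$ be a multiple of $J$. For the analysis only, set
$$S=1+\sigma^2J,\qquad s^2=16\sigma^2J/B.$$

At iteration $k$ we draw three batches of $B$ gradients at $x_k$. Each coordinate is processed separately, so we fix a coordinate $i$ and omit its index when possible. Let $\mu_k=\partial_if(x_k)$.

1. The first batch is split into $J$ equal groups. The *pilot* $c_k$ is the median of the group means.
2. The second batch $g_{k,1},\dots,g_{k,B}$ gives $\phi_k=\frac1B\sum_l\Phi(g_{k,l}-c_k)$.
3. The mean of the third batch is the *reference* $g'_k$.

Let $z_k=(c_k,1,\phi_k)\in\mathbb R^2\times\mathcal H$. A parameter $w$ in the same space defines a direction and a surrogate loss:
$$v_k(w)=c_k+\langle w,z_k\rangle,\qquad \ell_k(w)=v_k(w)^2-2v_k(w)g'_k.$$
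The loss is convex in $w$. The choice $w=(\eta-1,\eta\beta,\eta\psi)$ gives
$$v_k(w)=\eta\Big(c_k+\beta+\frac1B\sum_l\psi(g_{k,l}-c_k)\Big), \tag{3}$$
so $w$ encodes a stepsize, an offset and a nonlinearity at once. The argument of Zhuang et al. (2019, Theorem 1) applies to these directions.

**Theorem 1.** *Assume H1–H3. Let $x_{k+1}=x_k-\mathbf v_k/L$, where $\mathbf v_k=(v_{k,i}(w_{k,i}))_{i\le d}$ and the $w_{k,i}$ are chosen before the third batch is drawn. If $\mathbf v_1,\dots,\mathbf v_k$ are square integrable, then*
$$2L\,\mathbb E[f(x_{k+1})-f(x_k)]\le\sum_{i=1}^d\mathbb E\,\ell_{k,i}(w_{k,i}).$$

*Proof.* Smoothness gives $2L(f(x_{k+1})-f(x_k))\le\|\mathbf v_k\|^2-2\langle\mathbf v_k,\nabla f(x_k)\rangle$. Given $x_k$ and $\mathbf v_k$, the reference has mean $\nabla f(x_k)$. ∎

Next, we show that some fixed parameter has small loss. By H2, the pilot error $e_k=c_k-\mu_k$ is independent of the past, and its law does not depend on $k$.

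**Lemma 2.** *Under H2–H3, $\mathbb E(e_k^2-s^2)_+\le s^2/K$, $\mathbb Ee_k^2\le2s^2$ and $\mathbb Ee_k^4\le2s^4$.*

*Proof.* Each group mean has variance at most $s^2/16$. If $|e_k|>u$, at least half of the groups have error larger than $u$. For $u\ge s$, Chebyshev's inequality gives
$$\Pr(|e_k|>u)\le2^J\big(s^2/(16u^2)\big)^{J/2}=2^{-J}(s/u)^J.$$
Integrating, $\mathbb E(e_k^2-s^2)_+\le2^{1-J}s^2/(J-2)$ and $\mathbb E(e_k^4-s^4)_+\le2^{2-J}s^4/(J-4)$. The claims follow from the choice of $J$. ∎

**Lemma 3.** *Assume H2–H3 and $B\ge S^2$. Let $\eta\in(0,1]$, and let $\psi\in\mathcal H$ satisfy $\mathbb E_{P_i}\psi'=1$. There is a fixed $w$ with $\|w\|^2\le1+67\eta^2\|\psi\|_{\mathcal H}^2$ such that, whenever $\mathbb E\mu_k^2<\infty$,*
$$\mathbb E\,\ell_k(w)\le-\eta\,\mathbb E\mu_k^2+\frac{\eta^2}{B}\left(2\,\mathrm{Var}_{P_i}\psi+\frac{192S^2}{B}\|\psi\|_{\mathcal H}^2\right).$$

*Proof.* Take $w$ as in (3), and let $\xi_1,\dots,\xi_B\sim P_i$ be the noises in the second batch. Then $v_k(w)=\eta(\mu_k+Z)$, where
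$$Z=e_k+\beta+\frac1B\sum_l\psi(\xi_l-e_k).$$
The variable $Z$ is independent of the past, and its law does not depend on $k$. Choose $\beta$ so that $\mathbb EZ=0$. Then $|\beta|\le\mathbb E|e_k|+\|\psi\|_{\mathcal H}$. Since $s^2\le16$ and $\|\psi\|_{\mathcal H}\ge1$, we get $\beta^2\le66\|\psi\|_{\mathcal H}^2$, which proves the norm bound. By independence of the batches,
$$\mathbb E\,\ell_k(w)=(\eta^2-2\eta)\mathbb E\mu_k^2+\eta^2\mathbb EZ^2.$$

Let $\Psi(a)=\mathbb E\psi(\xi_1-a)$. We have $\Psi'(0)=-1$ and $|\Psi''|\le\|\psi\|_{\mathcal H}$. Therefore
$$|a+\Psi(a)-\Psi(0)|\le\tfrac12\|\psi\|_{\mathcal H}a^2,\qquad \mathrm{Var}\,\psi(\xi_1-a)\le2\,\mathrm{Var}_{P_i}\psi+2\|\psi\|_{\mathcal H}^2a^2.$$
Conditioning on $e_k$ and using Lemma 2,
$$\mathbb EZ^2\le\tfrac12\|\psi\|_{\mathcal H}^2s^4+\frac{2\,\mathrm{Var}_{P_i}\psi+4\|\psi\|_{\mathcal H}^2s^2}{B}.$$
It remains to use $s^2\le16S/B$ and $\eta^2\le\eta$. ∎

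The pilot error cancels to first order, so the variance $\sigma^2$ appears only in the $B^{-2}$ term.

## 5 SGDLN: SGD with Learned Nonlinearities

We compete with the parameter of Lemma 3 by running one online learner per coordinate.

> **Algorithm 1 (SGDLN).** Input: $L,K,B$. Set $x_1=0$ and $\lambda=\sqrt K/B$.
>
> For $k=1,\dots,K$:
> 1. Draw the first two batches at $x_k$ and form $z_{k,i}$ for each $i$.
> 2. Set $w_{k,i}=\arg\min_w\ \lambda\|w\|^2+\sum_{j<k}\ell_{j,i}(w)+\langle w,z_{k,i}\rangle^2$.
> 3. Set $x_{k+1,i}=x_{k,i}-v_{k,i}(w_{k,i})/L$.
> 4. Draw the third batch at $x_k$ and form $\ell_{k,i}$.
>
> Output a uniformly random iterate $\hat x$ among $x_1,\dots,x_K$.

Step 2 is a $k\times k$ linear system built from the kernel of Section 3, so the running time is polynomial.

Fix a coordinate again and define
$$\delta_k=g'_k-c_k,\qquad A_k=\lambda\,\mathrm{Id}+\sum_{j\le k}z_j\otimes z_j,\qquad \rho_k=\langle z_k,A_k^{-1}z_k\rangle\in[0,1].$$
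We need the following form of a known regret bound, and include its short proof.

**Theorem 4** (Vovk, 2001; Azoury & Warmuth, 2001). *For every $w$,*
$$\sum_{k=1}^K\big(\ell_k(w_k)-\ell_k(w)\big)\le\lambda\|w\|^2+\sum_{k=1}^K\delta_k^2\rho_k.$$
*Moreover, $\langle w_k,z_k\rangle^2\le\sum_{j<k}\delta_j^2$.*

*Proof.* Up to a term independent of $w$, $\ell_k(w)=\langle w,z_k\rangle^2-2\delta_k\langle w,z_k\rangle$. Let $b_k=\sum_{j\le k}\delta_jz_j$ and $N_k=\langle b_k,A_k^{-1}b_k\rangle$. Then $w_k=A_k^{-1}b_{k-1}$, and
$$N_k=\langle w_k,b_{k-1}\rangle+2\delta_k\langle w_k,z_k\rangle+\delta_k^2\rho_k,$$
$$N_{k-1}\ge2\langle w_k,b_{k-1}\rangle-\langle w_k,A_{k-1}w_k\rangle=\langle w_k,b_{k-1}\rangle+\langle w_k,z_k\rangle^2.$$
Thus $\langle w_k,z_k\rangle^2-2\delta_k\langle w_k,z_k\rangle\le N_{k-1}-N_k+\delta_k^2\rho_k$. Sum over $k$ and use $-N_K\le\langle w,A_Kw\rangle-2\langle w,b_K\rangle$.

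The second display also gives $\langle w_k,z_k\rangle^2\le N_{k-1}$. Finally, $\sum_{j<k}\delta_j^2-N_{k-1}$ is the minimum of $\lambda\|w\|^2+\sum_{j<k}(\langle w,z_j\rangle-\delta_j)^2$, so it is nonnegative. ∎

Our finite-sample guarantee is the following.

**Theorem 5.** *Assume H1–H3 and $B\ge S^2$. Set*
$$m=\min\{\sqrt K,B/S^2\},\qquad V=\sum_{i=1}^d\frac1{I_m(P_i)},\qquad D=L\Delta+\frac{dS^2\sqrt K}{B}.$$
*Then SGDLN makes $3BK$ queries and satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2\le C\left(\sqrt{\frac{DV}{BK}}+\frac DK+\frac V{BK}\right).$$

The leading term is the rate of tuned SGD with $V$ in place of the total variance. The cost of learning is the second summand in $D$. It vanishes under a schedule that does not depend on the noise or on $\Delta$.

**Corollary 6.** *Assume H1–H3 with $P_i=P$ for all $i$. Given a budget $T$, let $N=T/d$ and $K=\lceil N^{3/5}\rceil$, and let $B$ be the largest multiple of $J$ with $3BK\le T$. If $I(P)<\infty$, there is $N_0$, depending only on $P$ and $L\Delta$, such that for all $d$ and all $N\ge N_0$,*
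$$\mathbb E\|\nabla f(\hat x)\|^2\le C\sqrt{\frac{L\Delta\,d}{I(P)\,T}}.$$
*If $I(P)=\infty$, the left side is $o(N^{-1/2})$ as $N\to\infty$, uniformly in $d$.*

*Proof.* For large $N$ we have $B\ge dN^{2/5}/7$, $BK\ge T/7$ and $S=O(\log N)$. Uniformly in $d$, it follows that $m\to\infty$ and $D=L\Delta+O(N^{-1/10}\log^2N)$. The last two terms in Theorem 5 are $O(N^{-3/5})$. Apply (2) to the first term. ∎

To prove Theorem 5, we must control the regret in an infinite-dimensional space. This is possible because all the features lie close to one plane.

**Lemma 7.** *For every $\bar\phi\in\mathcal H$,*
$$\sum_k\rho_k\le1+\ln(2K)+\ln\Big(1+\frac1\lambda\sum_kc_k^2\Big)+\frac1\lambda\sum_k\|\phi_k-\bar\phi\|_{\mathcal H}^2.$$

*Proof.* Work in the span of the $z_k$ and the two orthogonal vectors $(1,0,0)$ and $(0,1,\bar\phi)$. We have $\rho_k=1-\det A_{k-1}/\det A_k\le\ln(\det A_k/\det A_{k-1})$. Hence
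$$\sum_k\rho_k\le1+\ln\det(A_K/\lambda)-\ln\det(A_1/\lambda),$$
and $\det(A_1/\lambda)\ge1+1/\lambda$.

Apply Hadamard's inequality to $A_K/\lambda$ in an orthonormal basis that begins with the two vectors above, normalized. The first diagonal entry is $1+\sum_kc_k^2/\lambda$. The second is at most $1+2K/\lambda\le2K(1+1/\lambda)$. The distance from $z_k$ to the plane of these two vectors is at most $\|\phi_k-\bar\phi\|_{\mathcal H}$. So the logarithms of the other entries sum to at most $\sum_k\|\phi_k-\bar\phi\|_{\mathcal H}^2/\lambda$. ∎

*Proof of Theorem 5.* By Lemma 2 and the last claim of Theorem 4, $\mathbf v_k-\nabla f(x_k)$ is square integrable. By induction and smoothness, so are $\mathbf v_k$ and $\nabla f(x_k)$.

Fix a coordinate $i$. Let $G_i=\sum_k\mathbb E\mu_k^2$ and $\bar\phi=\mathbb E_{P_i}\Phi$. Given $e_k$, the mean of $\phi_k$ is within $|e_k|$ of $\bar\phi$, and its variance is at most $1/B$. Thus $\mathbb E\|\phi_k-\bar\phi\|_{\mathcal H}^2\le1/B+2s^2$.

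Also, $\sum_k\mathbb Ec_k^2\le2G_i+4Ks^2$. Jensen's inequality and $\ln(X+Y)\le\ln X+Y/X$, with $X=1+8Ks^2/\lambda$ and $Y=2G_i/\lambda$, give
$$\mathbb E\ln\Big(1+\frac1\lambda\sum_kc_k^2\Big)\le\frac{8Ks^2}\lambda+\frac{G_i}{4Ks^2}.$$
Since $Ks^2/\lambda\le16S\sqrt K$ and $K/(B\lambda)=\sqrt K$, Lemma 7 yields
$$\mathbb E\sum_k\rho_k\le CS\sqrt K+\frac{G_i}{4Ks^2}.$$

Now write $\delta_k=\zeta_k-e_k$. The reference error $\zeta_k$ has mean zero and variance at most $s^2$, and it is independent of $(e_k,\rho_k)$. By Lemma 2 and $\rho_k\le1$, we have $\mathbb E\delta_k^2\rho_k\le2s^2\mathbb E\rho_k+s^2/K$. Therefore
$$\mathbb E\sum_k\delta_k^2\rho_k\le\frac{CS^2\sqrt K}{B}+\frac{G_i}{2K}.$$

Apply Theorem 4 to the parameter of Lemma 3. Use $\lambda\le K/(Bm)$ and $S^2/B\le1/m$, and take the infimum over $\psi$. For every $\eta\in[1/K,1]$, this gives
$$\sum_k\mathbb E\,\ell_{k,i}(w_{k,i})\le-\frac\eta2G_i+\frac{C\eta^2K}{B\,I_m(P_i)}+\frac{CS^2\sqrt K}B.$$
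By Theorem 1, the sum of the left sides over $i$ is at least $-2L\Delta$. Hence
$$\mathbb E\|\nabla f(\hat x)\|^2=\frac1K\sum_iG_i\le C\left(\frac D{\eta K}+\frac{\eta V}B\right).$$
Choosing $\eta$ as the point of $[1/K,1]$ closest to $\sqrt{DB/(KV)}$ proves the theorem. ∎

**Infinite variance.** H3 was used only for the first and third batches. Suppose instead that each $P_i$ is symmetric and has a finite absolute moment of order $a>0$. If $(n+1)a>2$, the median of $2n+1$ draws has mean zero and finite variance, because its tail is at most $2^{2n+1}\Pr(|\xi_i|>u)^{n+1}$. Puchkin et al. (2024) use medians in this way. Take $B$ divisible by $(2n+1)J$, and replace the first and third batches by $B/(2n+1)$ such medians each. Theorem 5 then holds unchanged, with $\sigma^2$ any bound on $2n+1$ times the variances of the medians. This covers Cauchy noise, for example.

## 6 A Matching Lower Bound

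We now show that the rate of Corollary 6 cannot be improved in high dimension for any noise law satisfying H4.

**Theorem 8.** *Assume H2 and H4, and let*
$$T_0=\frac{L\Delta}{\varepsilon^2}\left(1+\frac d{I\varepsilon^2}\right).$$
*Suppose that $\varepsilon^2\le cL\Delta$ and $d\ge C(L\Delta/\varepsilon^2)^2\ln T_0$. For every randomized algorithm that makes at most $cT_0$ queries, there is a function $f$ satisfying H1 such that $\|\nabla f(\hat x)\|\ge2\varepsilon$ with probability at least $3/4$. The algorithm may know $P,L,\Delta$ and $\varepsilon$.*

Together with Corollary 6, this determines the complexity. Under H1–H4, for all sufficiently small $\varepsilon$ and all $d$ as in Theorem 8, the minimax number of queries needed for $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ is
$$\Theta\!\left(\frac{L\Delta\,d}{I\,\varepsilon^4}\right).$$
For Gaussian noise $I=1/\sigma^2$, so SGD is optimal among all algorithms in this regime.

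The proof hides $M$ directions and charges about $d/(I\varepsilon^2)$ queries for each. The usual chain does not support this argument. There, a constant inner product with one direction exposes the next, and a query of norm $\sqrt M$ achieves this with correlation only $M^{-1/2}$. We instead start from a function with many shallow local minima. We add a small hint that points out of each one and is visible only nearby.

**The hard function.** Set $\kappa=1/2000$, $\tau=\kappa/8$ and $R=3\sqrt M$. We fix three smooth maps.

- Let $q$ be the convolution of $a\mapsto\min\{1,4(a-2\tau)_+\}$ with a fixed mollifier supported on $[-\tau,\tau]$. Then $0\le q\le1$ and $0\le q'\le4$. Moreover, $q=0$ on $(-\infty,\tau]$, $q=1$ on $[1/3,\infty)$, and $a-q(a)\le3\tau$ for $a\le1$.
- Let $\chi:\mathbb R^d\to[0,1]$ be radial, equal to $1$ for $\|r\|\le1/20$ and to $0$ for $\|r\|\ge1/10$, with $\|\nabla\chi\|\le30$ and $\|\nabla^2\chi\|\le C$.
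- Let $\pi(x)=R\,\gamma(\|x\|/R)\,x/\|x\|$. Here $\gamma$ is a fixed smooth function with $\gamma(a)=a$ on $[0,1]$ and $0\le\gamma'\le1$, constant on $[2,\infty)$. Then $\pi$ is the identity on the ball of radius $R$. Also, $\|\pi(x)\|\le\min\{\|x\|,2R\}$, $\|D\pi\|\le1$ and $\|D^2\pi\|\le C/R$.

Call $U=(u_1,\dots,u_M)$ *admissible* if each column is a unit vector or zero, and $|\langle u_j,u_l\rangle|\le\tau/M$ for $j\ne l$. In that case $\|U\|^2\le1+\tau$. Put $u_{M+1}=0$. For $y\in\mathbb R^d$, define
$$a_j=\langle y,u_j\rangle,\qquad r=y-\sum_{j\le M}q(a_j)u_j,\qquad \iota=\min\{j\le M+1:a_j<1/2\}.$$
The hint is $h(y)=\chi(r)\,a_\iota$. With $y=\pi(x)$, let
$$f_U(x)=\frac{\|x\|^2}2-\sum_{j\le M}\int_0^{a_j}q(a)\,da-\kappa h(y).$$
For every $U$, admissible or not, also define
$$W=\mathrm{Id}-\sum_jq'(a_j)u_ju_j^\top,\qquad b=\chi(r)u_\iota+a_\iota W\nabla\chi(r),$$
$$G_U(x)=x-D\pi(x)^\top\Big(\sum_jq(a_j)u_j+\kappa b\Big).$$

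**Lemma 9.** *There are absolute constants $C_0,C_1\ge1$ such that the following hold for admissible $U$.*

*(a) $\nabla f_U=G_U$, this gradient is $C_0$-Lipschitz, and $f_U(0)-\inf f_U\le2M$.*

*(b) If all columns are unit vectors and $\langle\pi(x),u_M\rangle<1/2$, then $\|G_U(x)\|\ge\kappa/2$.*

*(c) If an admissible $U'$ differs from $U$ only in column $j$, then $\|G_U(x)-G_{U'}(x)\|\le C_1\theta$, where $\theta=\|u_j-u_j'\|+|\langle\pi(x),u_j-u_j'\rangle|$.*

*Proof.* Admissibility gives $\|W\|\le4$ and
$$|\langle r,u_j\rangle-(a_j-q(a_j))|\le\tau. \tag{4}$$
If $\|r\|<1/8$, then $|a_j-q(a_j)|<1/6$, and hence
$$a_j\in(-1/6,1/3)\cup(5/6,7/6)\quad\text{for every }j. \tag{5}$$

(a) By (5), on the open set $\{\|r\|<1/8\}$ the index $\iota$ is locally constant and $|a_\iota|\le1/3$. On the open set $\{\|r\|>1/10\}$ the hint vanishes. These sets cover $\mathbb R^d$, so $h$ is smooth. The Jacobian of $r$ is $W$, so $\nabla h=b$ and $\|b\|\le1+\frac13\cdot4\cdot30=41$. This proves $\nabla f_U=G_U$.

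The second derivative of $r$ is the bilinear map $(v,v')\mapsto-\sum_jq''(a_j)\langle u_j,v\rangle\langle u_j,v'\rangle u_j$. Its norm is at most $\|U\|^3\|q''\|_\infty\le C$, so $\|\nabla^2h\|\le C$. Thus the vector field $\sum_jq(a_j)u_j+\kappa b$ is $C$-Lipschitz in $y$, and its norm is at most $2\sqrt M$. The bounds on $D\pi$ and $D^2\pi$ now show that $G_U$ is $C_0$-Lipschitz.

Finally, $f_U(0)=0$ and $f_U(x)\ge\|x\|^2/2-\sqrt{2M}\|x\|-1\ge-2M$.

(b) If $\|x\|\ge R$, then $\|G_U(x)\|\ge R-2\sqrt M\ge1$. Otherwise $G_U(x)=r-\kappa b$. If $\|r\|\ge1/20$, its norm is at least $1/20-41\kappa\ge\kappa/2$. If $\|r\|<1/20$, then $b=u_\iota$ with $\iota\le M$, and (4) gives
$$\langle G_U(x),u_\iota\rangle\le a_\iota-q(a_\iota)+\tau-\kappa\le4\tau-\kappa=-\kappa/2.$$

(c) Replacing $U$ by $U'$ changes $\sum_lq(a_l)u_l$, $r$ and $W$ by at most $C\theta$. It remains to compare the two values of $b$. If $\theta\ge1/6$, use $\|b\|\le41$. If both residuals have norm at least $1/10$, both values are zero. In the remaining case, $\theta<1/6$ and (5) holds for one of the two matrices, so $\iota$ is the same for both. Every factor in the formula for $b$ is then bounded by a constant and changes by at most $C\theta$. ∎

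**Scaling.** Let
$$\alpha=\frac{4\varepsilon}\kappa,\qquad M=\left\lfloor\frac{L\Delta}{2C_0\alpha^2}\right\rfloor,\qquad n=\left\lfloor\frac{10^{-6}\,d}{4C_1^2I\alpha^2}\right\rfloor.$$
For admissible $U$, the function $x\mapsto(\alpha^2C_0/L)\,f_U(Lx/(\alpha C_0))$ satisfies H1. After rescaling the queries, its oracle returns $\alpha G_U(x)+\xi$. Under the hypotheses of Theorem 8,
$$2\le M\le T_0,\qquad n+1\le T_0,\qquad d\ge CM^2\ln T_0,\qquad \frac{(M-1)(n+1)}2\ge cT_0. \tag{6}$$

Draw $u_1,\dots,u_M$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For fixed $v$ and $a>0$, Hoeffding's inequality gives
$$\Pr(\langle v,u_j\rangle>a)\le\exp\big(-a^2d/(2\|v\|^2)\big). \tag{7}$$

**A staged oracle.** Write $U^j=(u_1,\dots,u_j,0,\dots,0)$ and $p_j=u_1+\dots+u_j$. The staged oracle keeps a level, initially $1$. Suppose it receives the query $x_t$ at level $j$, and let $y_t=\pi(x_t)$. If $j<M$ and $\|y_t-p_j\|<1/10$, it raises the level by one. It then answers $\alpha G_{U^{j'}}(x_t)+\xi_t$, where $j'$ is the resulting level.

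We treat the output of the algorithm as one more query, followed by infinitely many queries at $0$. Let $t_1=1$, and for $j\ge2$ let $t_j$ be the time at which the level becomes $j$. Level $j<M$ is *short* if $t_j<\infty$ and $t_{j+1}\le t_j+n$.

**Lemma 10.** *For each $j<M$, the probability that $U^{j-1}$ is admissible and level $j$ is short is at most $1/20$.*

*Proof.* Condition on the algorithm's random seed, on an admissible $U^{j-1}$, on a finite value of $t_j$, and on the noises before time $t_j$. The direction $u=u_j$ is still uniform, and the later noises are fresh.

Consider the experiment in which the $n$ queries starting at time $t_j$ are all answered using $U^j$. Let $Z$ be the answers and $Q_u$ their law given $u$. They determine retracted queries $y^0,\dots,y^n$, which agree with the staged run up to and including the query that ends level $j$. So if level $j$ is short, the event
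$$\mathcal E=\{\|y^t-p_{j-1}-u\|<1/10\text{ for some }0\le t\le n\}$$
occurs.

We first bound the mutual information between $u$ and $Z$. Let $u^{(i)}$ be $u$ with coordinate $i$ flipped. Because the coordinates of $u$ are independent, the chain rule bounds $\mathrm{MI}(u;Z)$ by the sum over $i$ of the information about coordinate $i$ given all the others. The information about a fair bit is at most the total variation distance between the two conditional laws. Therefore
$$\mathrm{MI}(u;Z)\le\sum_{i=1}^d\mathbb E\,\mathrm{TV}(Q_u,Q_{u^{(i)}}). \tag{8}$$

Fix $i$. By (6) and (7), with probability at least $1-10^{-3}$, both $u$ and $u^{(i)}$ extend $U^{j-1}$ to an admissible matrix. Fix such a $u$. By (1) and Lemma 9(c), the two laws of the answer to query $t$ have squared Hellinger distance at most
$$C_1^2I\alpha^2\big(1+(y^t_i)^2\big)/d.$$
Stop the experiment just before answering the first query $t<n$ for which $\sum_{t'\le t}(y_i^{t'})^2>n$. Along every history, the squared Hellinger distances of the answered queries then sum to at most $2nC_1^2I\alpha^2/d\le10^{-6}/2$.

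A bound $\omega<1$ on this sum along every history also bounds $\mathsf H$ between the two transcript laws. Indeed, suppose that the first answer contributes $\omega_1$. By induction, the remaining answers have conditional affinity $1-\mathsf H\ge1-\omega+\omega_1$. The total affinity is then at least $(1-\omega_1)(1-\omega+\omega_1)\ge1-\omega$.

Thus the stopped transcripts are within $10^{-3}$ in total variation, and
$$\mathrm{TV}(Q_u,Q_{u^{(i)}})\le10^{-3}+Q_u\Big(\sum_{t<n}(y^t_i)^2>n\Big).$$
Since $\|y^t\|^2\le36M$, on every history the last event holds for at most $36M$ indices $i$. From (8) and (6),
$$\mathrm{MI}(u;Z)+\ln2\le2\cdot10^{-3}d+36M+\ln2\le3\cdot10^{-3}d.$$

Suppose now that $u$ were independent of $Z$. The inequality $\|v-u\|<1/10$ implies $\langle v,u\rangle>0.8\|v\|$. By (7), $\mathcal E$ would then have probability at most $(n+1)e^{-0.32d}\le e^{-d/4}$. Applying data processing to the indicator of $\mathcal E$, as in Fano's inequality, gives $\Pr(\mathcal E)\,d/4\le\mathrm{MI}(u;Z)+\ln2$. Hence $\Pr(\mathcal E)\le0.012$. ∎

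*Proof of Theorem 8.* By (6), we may assume that the algorithm makes exactly $T$ queries, with $T\le T_0$ and $T\le(M-1)(n+1)/2$. Its output is $x_{T+1}$. Run it with the staged oracle and consider three events.

1. $U$ is admissible. By (7), this fails with probability at most $M^2e^{-\tau^2d/(2M^2)}$.
2. For every $t\le T+1$ and every $l$ above the level held before query $t$, we have $\langle y_t,u_l\rangle\le\tau$. Until the level reaches $l$, the run does not use $u_l$. By (7), this event fails with probability at most $(T+1)Me^{-\tau^2d/(72M)}$.
3. At most $(M-1)/2$ levels are short. By Lemma 10 and Markov's inequality, the probability that event 1 holds and this event fails is at most $1/10$.

By (6), all three events hold with probability at least $3/4$. Assume that they do.

We claim that the first $T$ staged answers equal the true answers $\alpha G_U(x_t)+\xi_t$. Let $j$ be the level before query $t$. The claim is immediate if $j=M$. Otherwise, event 2 gives $q(a_l)=q'(a_l)=0$ for all $l>j$. So $r$, $W$ and $\iota$ are the same for $U$, $U^j$ and $U^{j+1}$, and $\iota\le j+1$. If $\|r\|\ge1/10$ or $\iota\le j$, the vector $b$ is also the same for all three. In the remaining case, $\|r\|<1/10$ and $\iota=j+1$. Then $q(a_l)=1$ for all $l\le j$, so $r=y_t-p_j$. The oracle therefore raises the level and answers with $U^{j+1}$, which contains $u_\iota$. This proves the claim.

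By induction, the true and staged runs with the same randomness have the same output. By event 3, $t_M\ge1+(M-1)(n+1)/2>T$, so the level before query $T+1$ is below $M$. Event 2 gives $\langle y_{T+1},u_M\rangle\le\tau$. By Lemma 9(b), the gradient at the output has norm at least $\alpha\kappa/2=2\varepsilon$. Averaging over $U$ yields a fixed admissible $U$ for which this happens with probability at least $3/4$. ∎

## 7 Conclusions and Future Work

We have shown that, in high dimension, the Fisher information of additive i.i.d. noise determines the cost of finding a stationary point up to absolute constants. A single algorithm attains this cost for every centered law with finite variance and finite Fisher information. It does so by learning its nonlinearity and stepsizes through one convex online problem per coordinate.

Several questions remain. The accuracy at which the two bounds begin to match depends on the noise law, and we have not optimized the lower-order terms. For laws with infinite Fisher information, such as the uniform law, Corollary 6 improves on $\varepsilon^{-4}$ but does not identify the optimal exponent. Our lower bound needs large dimension, and our upper bound needs a noise law that does not vary with the query point. It would be useful to relax both conditions, and to exploit dependence between the coordinates of the noise.
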